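# Rest and Runaway of Infinitely Manipulable Robotic Networks: Generic Adaptation Gains and Jacobian Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adaptive consensus of robots without integral action on the sliding vector, the tuning that Wang and Xie associated with infinite manipulability. We assume a directed graph with a spanning tree, constant delays, and Jacobians that stay away from singularity. Suppose that the kinematics is known and that the robots share a trigonometric or semialgebraic gravity regressor and, up to scalar factors, an adaptation gain matrix. We prove that, for almost every such matrix, the basis functions of the potential energy converge along every solution confined to a compact set of postures. Consequently, revolute arms synchronized in joint space, with diagonal feedback gains and a regressor enlarged if necessary, come to rest from every initial condition, while their gravity-free joints remain infinitely manipulable. The exceptional matrices matter: with a scalar gain, a pair of two-link arms can circle forever from an open set of initial conditions. For uncertain kinematics, we give a necessary and sufficient convex-hull condition on the set of Jacobian mismatches under which the controller with an integral observer guarantees consensus on every network. An explicit example shows robust runaway at constant velocity.

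## I. Introduction

In teleoperation and cooperative manipulation, a network of robots should follow an operator who pushes it and stop when the operator lets go. Adaptive consensus schemes have been developed for such networks because their kinematics and dynamics are rarely known exactly.

On directed graphs, the schemes built on the Slotine–Li controller [1] fall into two groups. Those of the first group, such as [2], [3], drive the position differences and velocities to zero. Their Lyapunov analysis makes the velocities square-integrable, which does not make the positions converge. Those of the second group add integral action on the sliding vector and thereby obtain a limit [4], [5], but the limit is fixed by the initial data.

Wang and Xie [6] interpreted this difference as a trade-off between manipulability and stability of the consensus equilibrium. Their task-space controller has an integral gain $\alpha$, with $\alpha=0$ corresponding to infinite manipulability. Wang [7] extended the concept to general Lagrangian systems. Three issues remain at $\alpha=0$. Convergence of the common position is left open [6, Remark 2]. Infinite manipulability is inferred from upper bounds on gains, which do not show that the network moves. Finally, the consensus proof in [6] uses the stability of $(\beta p+\lambda)/(p+\alpha)$, which fails when $\alpha=0<\lambda$.

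In this paper we address these issues without changing the structure of the controller. The contributions are as follows.

1. For known kinematics, a shared gravity regressor of algebraic type, and proportional adaptation gains, we prove a global convergence theorem for all gains outside an algebraic hypersurface (Theorem 1). The hypersurface is independent of the graph, the delays, the true parameters and the initial state. No excitation is needed.
2. For heterogeneous robots with uncertain kinematics, and under rank and nonsingularity conditions, we determine the displacement caused by an operator up to a convergent term (Theorem 2).
3. For $\alpha=0<\lambda$, we characterize the compact sets of Jacobian mismatches that the controller of [6] tolerates (Theorem 3).
4. We show that the restrictions on the mismatch and on the adaptation gain cannot be dropped (Theorems 4 and 5). In particular, Theorems 1 and 2 of [6] need an additional hypothesis at $\alpha=0$.

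Limits of adaptive systems without excitation were studied through invariant manifolds by Krstić [8] and Townley [9]. Our examples follow that viewpoint and the theory of bifurcation without parameters [10]. Drift caused by fixed sensor mismatch is known in formation control [11], whereas the runaway here occurs with exact measurements and active adaptation. Our genericity argument adapts the conormal-variety method of Draisma et al. [12]. We need finitely many critical points of a distance function for *every* data point, a property that can fail for special metrics [13].

## II. Preliminaries

### A. Graph Theory

The $n$ robots interact over a directed graph containing a spanning tree. Robot $i$ hears robot $j$ with weight $w_{ij}\ge0$ and constant delay $T_{ij}\ge0$, where $w_{ii}=0$. Initial histories are Lipschitz. The Laplacian $L$ has a unique left null vector $\gamma\ge0$ with $\sum_i\gamma_i=1$, and $\gamma_i>0$ exactly at the roots. Put $\bar T=\sum_{i,j}\gamma_iw_{ij}T_{ij}$.

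*Lemma 1:* Let $\dot y_i=-\sum_jw_{ij}[y_i-y_j(t-T_{ij})]+d_i$.

1. If $d\in\mathcal L_p$ with $p\in\{2,\infty\}$, then $\dot y_i$, $y_i-y_j$ and $y_i-y_j(t-T_{ij})$ belong to $\mathcal L_p$.
2. If $\dot d\in\mathcal L_2$, then $\dot y_i-(1+\bar T)^{-1}\sum_j\gamma_jd_j\in\mathcal L_2$.

*Proof:* The characteristic equation has a simple root at zero, and its other roots have negative real parts [2], [5]. Computing the residue at zero shows that the fundamental solution is $1_n\gamma^T/(1+\bar T)+\Phi(t)$, with $\Phi$ exponentially decaying [14]. Thus $y$ is the sum of a free response that converges exponentially to consensus, the common term $(1+\bar T)^{-1}\int_0^t\sum_j\gamma_jd_j$, and $\Phi*d$. This gives 1). For 2), use $\frac{d}{dt}(\Phi*d)=\Phi(t)d(0)+\Phi*\dot d$. ∎

### B. Kinematics and Dynamics of Robotic Systems

Robot $i$ has joint position $q_i\in\mathbb R^m$, task-space position $x_i=f_i(q_i)\in\mathbb R^m$ and Jacobian $J_i=Df_i$. Its dynamics is

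$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+D\phi_i(q_i)^T\vartheta_i=\tau_i+\tau_{h,i}.\tag{1}$$

Here $\vartheta_i\in\mathbb R^N$ is unknown and $\vartheta_i^T\phi_i$ is the potential energy. Entries of $\phi_i$ that correspond to purely inertial parameters are zero. Any known part of gravity is cancelled and omitted. The operator's torque $\tau_{h,i}$ is always assumed to lie in $\mathcal L_2$.

*Property 1:* $J_i(q)\xi=Z_i(q,\xi)\theta_i$ for a constant vector $\theta_i$, with $Z_i$ linear in $\xi$.

*Property 2:* $M_i$ is uniformly positive definite, and $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* $M_i\dot\zeta+C_i\zeta=Y_i^0(q,\dot q,\zeta,\dot\zeta)\vartheta_i$, where $Y_i^0$ is the sum of a term linear in $\dot\zeta$ and a term bilinear in $(\dot q,\zeta)$.

*Property 4:* $D\phi_i$ and the $q$-dependent coefficients of $Z_i$ and $Y_i^0$ are smooth and bounded, with bounded derivatives.

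These properties hold for revolute arms and for Cartesian robots. The full regressor is $Y_i=Y_i^0+D\phi_i^T$.

### C. Signals With Convergent Integrals

Let $\mathcal H$ denote the locally absolutely continuous signals $\mu$ with $\mu,\dot\mu\in\mathcal L_2$. Such signals tend to zero. Write

$$a\simeq b\quad\text{if}\quad a-b=\dot\mu+\nu\ \text{ for some }\mu\in\mathcal H,\ \nu\in\mathcal L_1.$$

In this case $\int_0^t(a-b)$ converges. Call a matrix signal $A$ *slow* if $A\in\mathcal L_\infty$ and $\dot A\in\mathcal L_2$. Since $A\dot\mu=\frac{d}{dt}(A\mu)-\dot A\mu$, multiplication by a slow matrix preserves $\simeq$. Products and bounded inverses of slow matrices are slow.

*Lemma 2:* Let $y=A\dot\mu+\nu$, where $y,\mu,A,\dot A\in\mathcal L_\infty$ and $\dot y,\mu,\nu\in\mathcal L_2$. Then $y\in\mathcal L_2$.

*Proof:* Integration by parts gives, for a constant $c$,

$$\int_0^t|y|^2=\big[y^TA\mu\big]_0^t-\int_0^t\dot y^TA\mu+\int_0^ty^T(\nu-\dot A\mu)\le c+c\Big(\int_0^t|y|^2\Big)^{1/2}.\qquad∎$$

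## III. Adaptive Control and Rest/Manipulability Analysis

With $\alpha=0$, the controller of [6] uses the reference velocity and servo error

$$u_i=-\sum_jw_{ij}[x_{o,i}-x_{o,j}(t-T_{ij})],\qquad \dot q_{r,i}=\hat J_i^{-1}u_i,\qquad s_i=\dot q_i-\dot q_{r,i},\tag{2}$$

where $\hat J_i$ is $J_i$ evaluated with the estimate $\hat\theta_i$. With $\Delta_i=x_{o,i}-x_i$, the observer and the kinematic adaptation law are

$$\dot x_{o,i}=u_i-\beta\Delta_i-\lambda\eta_i,\qquad\dot\eta_i=\Delta_i,\qquad\dot{\hat\theta}_i=-\Lambda_iZ_i^T(q_i,\dot q_{r,i})\Delta_i.\tag{3}$$

The torque and the dynamic adaptation law are

$$\tau_i=-K_is_i+Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})\hat\vartheta_i,\qquad\dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i.\tag{4}$$

The matrices $K_i,\Gamma_i,\Lambda_i$ are symmetric positive definite, $\beta>0$ and $\lambda\ge0$. We allow any $\eta_i(0)$, whereas [6] takes $\eta_i(0)=0$.

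By *known kinematics* we mean that $\hat J_i=J_i$ and $\theta_i$ is not adapted. In that case the observer may be kept or replaced by $x_{o,i}=x_i$. The latter choice with $x_i=q_i$ gives the joint-space scheme of [2].

A solution is *regular* if it exists for all $t\ge0$ and $J_i^{-1}$ and $\hat J_i^{-1}$ are bounded along it. This is the nonsingularity assumption used in [6]. In joint space every solution is regular, because the estimates below exclude finite escape. A solution *reaches consensus* if $x_i-x_j\to0$ and $\dot x_i\to0$. It *comes to rest* if, in addition, the $x_i$ converge. We write $x=x_1$.

Let $\tilde\vartheta_i=\hat\vartheta_i-\vartheta_i$, $\tilde\theta_i=\hat\theta_i-\theta_i$ and $e_i=D\phi_i^T\tilde\vartheta_i$. The closed loop satisfies

$$M_i\dot s_i+C_is_i+K_is_i=e_i+Y_i^0\tilde\vartheta_i+\tau_{h,i},\tag{5}$$

$$\dot\Delta_i=-\beta\Delta_i-\lambda\eta_i+Z_i\tilde\theta_i-J_is_i.\tag{6}$$

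We say that the robots *share a gravity regressor* if $\phi_i=\phi\circ f_i$ for one map $\phi$, in one of two settings:

- **(a)** $x_i=q_i$, and $\phi$ is a trigonometric polynomial, regarded as a map on the torus $X=(S^1)^m$.
- **(b)** $\phi$ is smooth and semialgebraic on an open semialgebraic set $X\subset\mathbb R^m$, and the $x_i$ remain in a compact subset of $X$.

Any revolute arms with $m$ joints can be placed in setting (a), by listing all trigonometric monomials that occur in their potential energies. Setting (b) covers revolute arms in task space, each on a fixed nonsingular branch of its inverse kinematics.

Call a positive definite matrix $\Gamma$ *admissible* if the set

$$\mathcal S(\Gamma,c)=\{\phi(x):x\in X,\ D\phi(x)^T(\Gamma\phi(x)-c)=0\}$$

is finite for every $c\in\mathbb R^N$.

***Theorem 1:*** *Let the kinematics be known and let the robots share a gravity regressor. There is a nonzero polynomial $\Pi$ on the symmetric matrices, depending only on $\phi$, such that every positive definite $\Gamma$ with $\Pi(\Gamma)\ne0$ is admissible. If $\Gamma_i=\kappa_i\Gamma$ with $\kappa_i>0$ and $\Gamma$ admissible, then every regular solution reaches consensus and has the following properties.*

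1. *$\phi(x(t))$ converges. If $\phi$ has finite fibers on $X$, the solution comes to rest.*
2. *Let $h$ be smooth, with $Dh$ bounded and Lipschitz on the region of motion, and let $Dh(x_i)J_iK_i^{-1}D\phi_i^T=0$ for all $i$. Then the following quantity converges:*
$$(1+\bar T)h(x(t))-\sum_i\gamma_i\int_0^tDh(x_i)J_iK_i^{-1}\tau_{h,i}\,dr.$$

The proof uses two propositions. The first allows uncertain kinematics and unrelated regressors. Define the Jacobian mismatch and its network average by

$$B_i=\hat J_iJ_i^{-1},\qquad F_0=\bar TI+\sum_i\gamma_iB_i.$$

*Proposition 1:* Consider a regular solution of the kinematic loop along which $F_0^{-1}$ is bounded.

1. If $s_i\in\mathcal L_2\cap\mathcal L_\infty$ for all $i$, then $\Delta_i,\ x_i-x_j,\ \dot q_{r,i}\in\mathcal H$ and $\dot q_i,\ \ddot q_{r,i},\ \dot{\hat\theta}_i\in\mathcal L_2\cap\mathcal L_\infty$. Moreover,
$$F_0\dot x\simeq\sum_i\gamma_i\hat J_is_i.\tag{7}$$
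2. Under (4), the hypothesis of 1) holds, $\tilde\vartheta_i$ is slow, $s_i,e_i\in\mathcal H$, and
$$K_is_i\simeq e_i+\tau_{h,i}.\tag{8}$$
In particular, the solution reaches consensus.

*Proof:* 1) If the observer is present, let $W_i=\frac12(|\Delta_i|^2+\lambda|\eta_i|^2+\tilde\theta_i^T\Lambda_i^{-1}\tilde\theta_i)$. As in [6], equations (3) and (6) give

$$\dot W_i=-\beta|\Delta_i|^2-\Delta_i^TJ_is_i\le-\tfrac\beta2|\Delta_i|^2+\tfrac1{2\beta}|J_is_i|^2.$$

Hence $\Delta_i\in\mathcal L_2\cap\mathcal L_\infty$, and $\lambda\eta_i$ and $\tilde\theta_i$ are bounded. By Lemma 1, $u_i$ is bounded. So are $\dot q_i$, $\dot{\hat\theta}_i$ and $\dot B_i$.

We next prove that $\lambda\eta_i\in\mathcal L_2$. Put $v=-\lambda(1+\bar T)^{-1}\sum_i\gamma_i\eta_i$, which is bounded and has $\dot v\in\mathcal L_2$. Apply the two parts of Lemma 1 to the inputs $-\beta\Delta$ and $-\lambda\eta$, respectively. Modulo $\mathcal L_2$, we obtain

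$$\dot x_{o,i}=v,\qquad u_i=v+\lambda\eta_i,\qquad\sum_i\gamma_iu_i=-\bar Tv.$$

Since $B_i\dot x_i=u_i+\hat J_is_i$, we also have $B_i\dot\Delta_i=B_iv-u_i$ modulo $\mathcal L_2$. Therefore, again modulo $\mathcal L_2$,

$$v=F_0^{-1}\sum_i\gamma_iB_i\dot\Delta_i,\qquad\lambda\eta_i=(B_i-I)v-B_i\dot\Delta_i.$$

Lemma 2 gives first $v\in\mathcal L_2$ and then $\lambda\eta_i\in\mathcal L_2$.

Thus $\dot x_{o,i}-u_i\in\mathcal L_2\cap\mathcal L_\infty$. Without the observer this is immediate, since the difference equals $J_is_i$. By Lemma 1, the signals $u_i$, $\dot x_{o,i}$, $\dot u_i$ and $x_{o,i}-x_{o,j}$ lie in $\mathcal L_2\cap\mathcal L_\infty$. The stated memberships now follow from (2) and (3). In particular, $J_i$, $\hat J_i$ and $B_i$ are slow.

To obtain (7), note that

$$T\dot x_{o,j}-[x_{o,j}-x_{o,j}(t-T)]=\frac{d}{dt}\int_0^T[x_{o,j}(t)-x_{o,j}(t-r)]\,dr,$$

where the integral belongs to $\mathcal H$. Since $\gamma^TL=0$ and $\dot x_{o,j}\simeq\dot x$, this yields $\sum_i\gamma_iu_i\simeq-\bar T\dot x$. Substituting $u_i\simeq B_i\dot x-\hat J_is_i$ proves (7).

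2) The function $V_i=\frac12s_i^TM_is_i+\frac12\tilde\vartheta_i^T\Gamma_i^{-1}\tilde\vartheta_i$ satisfies $\dot V_i=-s_i^TK_is_i+s_i^T\tau_{h,i}$. Hence $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\tilde\vartheta_i\in\mathcal L_\infty$.

By 1), $Y_i^0\in\mathcal L_2\cap\mathcal L_\infty$, so $\tilde\vartheta_i$ and $e_i$ are slow. Equation (5) says that $e_i=M_i\dot s_i$ modulo $\mathcal L_2$. Lemma 2 gives $e_i\in\mathcal H$, and then (5) gives $s_i\in\mathcal H$.

Finally, $M_i\dot s_i\simeq0$ and $C_is_i\in\mathcal L_1$. The term $Y_i^0\tilde\vartheta_i$ is a slow matrix times $\ddot q_{r,i}$ plus an $\mathcal L_1$ signal, so $Y_i^0\tilde\vartheta_i\simeq0$. This proves (8). ∎

*Proposition 2:* Let $\phi$ be a smooth semialgebraic map from a semialgebraic manifold $X$ to $\mathbb R^N$. There is a nonzero real polynomial $\Pi$ such that $\Pi(\Gamma)\ne0$ implies that $\mathcal S(\Gamma,c)$ is finite for every $c$.

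*Proof:* Consider the semialgebraic set

$$\mathcal C=\{(\phi(x),\xi):x\in X,\ D\phi(x)^T\xi=0\}\subset\mathbb R^{2N}.$$

Partition $X$ into finitely many smooth semialgebraic manifolds on each of which the restriction of $\phi$ has constant rank [15]. Locally on each piece, the image of $\phi$ is a manifold and $\xi$ is normal to it. Thus $\mathcal C$ is covered by countably many normal bundles, and $\dim\mathcal C\le N$.

The Zariski closure $\bar{\mathcal C}\subset\mathbb C^{2N}$ has complex dimension at most $N$ and is invariant under scaling of $\xi$. Removing $\xi=0$ and projectivizing $\xi$ gives a variety of dimension at most $N-1$ in $\mathbb C^N\times\mathbb P^{N-1}$. The points at infinity of its closure in $\mathbb P^N\times\mathbb P^{N-1}$ form a variety

$$\mathcal C_\infty\subset\mathbb P^{N-1}\times\mathbb P^{N-1},\qquad\dim\mathcal C_\infty\le N-2.$$

For $y\neq0$, the map $\Gamma\mapsto\Gamma y$ from the complex symmetric matrices to $\mathbb C^N$ is onto. For each $([y],[\xi])\in\mathcal C_\infty$, the condition $\Gamma y\in\mathbb C\xi$ therefore has codimension $N-1$. The matrices that satisfy it for some point of $\mathcal C_\infty$ form a set of codimension at least one. Choose a nonzero polynomial $\Pi_0$ vanishing on this set, and put $\Pi=|\Pi_0|^2\det$ on the real symmetric matrices.

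Let $\Pi(\Gamma)\ne0$. The set $\mathcal S(\Gamma,c)$ lies in the complex algebraic set $\{y:(y,\Gamma y-c)\in\bar{\mathcal C}\}$. If the latter were infinite, it would be unbounded. It would then contain points $y_k$ with $|y_k|\to\infty$ and $y_k/|y_k|\to y$. Since $\Gamma y\neq0$, this would give $([y],[\Gamma y])\in\mathcal C_\infty$, contradicting $\Pi_0(\Gamma)\ne0$. ∎

*Proof of Theorem 1:* Proposition 2 supplies $\Pi$. Since $F_0=(1+\bar T)I$, Proposition 1 applies and gives consensus.

Multiply (7) by the slow matrix $D\phi(x)$. Both $[D\phi(x)-D\phi(x_i)]J_is_i$ and $(Y_i^0)^Ts_i$ are products of $\mathcal L_2$ signals. Hence (4) gives

$$(1+\bar T)\frac{d}{dt}\phi(x)\simeq\sum_i\gamma_iD\phi_i\,s_i\simeq-\sum_i\gamma_i\Gamma_i^{-1}\dot{\tilde\vartheta}_i.$$

Consequently there is a vector $c$ such that

$$\Gamma\phi(x)+\sum_i\frac{\gamma_i}{(1+\bar T)\kappa_i}\tilde\vartheta_i\longrightarrow c.\tag{9}$$

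Also $e_i=J_i^TD\phi(x_i)^T\tilde\vartheta_i\to0$, so $D\phi(x)^T\tilde\vartheta_i\to0$. Multiplying (9) by $D\phi(x)^T$, we find

$$D\phi(x)^T(\Gamma\phi(x)-c)\longrightarrow0.$$

Let $\Omega$ be the set of limit points of $x(t)$ in $X$. It is nonempty, compact and connected. Its image $\phi(\Omega)$ is a connected subset of the finite set $\mathcal S(\Gamma,c)$, hence a single point. If the fibers of $\phi$ are finite, $\Omega$ is a single point too. In setting (a), convergence on the torus implies convergence of the continuous lift to $\mathbb R^m$. This proves 1).

For 2), multiply (7) by $Dh(x)$ and use (8):

$$(1+\bar T)\frac d{dt}h(x)\simeq\sum_i\gamma_iDh(x_i)J_iK_i^{-1}(e_i+\tau_{h,i}).$$

The terms containing $e_i$ vanish by hypothesis. ∎

***Corollary 1:*** *In setting (a), write $q=(q^a,q^b)$. Suppose that $\phi$ depends only on $q^b$ and has finite fibers on the torus of those joints. Let $K_i=\operatorname{diag}(K_i^a,K_i^b)$ and $\Gamma_i=\kappa_i\Gamma$. Then, for almost every $\Gamma$, every initial condition and all $\tau_{h,i}\in\mathcal L_2$, both*

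$$q_1^b(t)\qquad\text{and}\qquad q_1^a(t)-\frac1{1+\bar T}\sum_i\gamma_i(K_i^a)^{-1}\int_0^t\tau_{h,i}^a\,dr$$

*converge. Thus the unforced network comes to rest, and a joint can be turned through an unbounded angle by a finite-energy torque if and only if it belongs to $q^a$.*

*Proof:* The limit set of $q_1^b$ on its torus is connected and lies in one fiber, so it is a point. Apply Theorem 1 with $h=q^a$. A torque proportional to $1/(1+t)$ at a root makes any chosen component of the integral term diverge. ∎

*Remark 1:* The fiber condition holds for the usual regressors of planar arms in a vertical plane, which contain the height of each link's unit direction vector. It also holds for three-joint elbow arms, with $q^a$ the vertical base rotation. For any revolute arms it can be enforced by appending to $\phi$ the sines and cosines of the joints in $q^b$, with true coefficients zero.

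*Remark 2:* The vector $c$ in (9) depends on the whole solution. A statement for almost every $c$, as Sard's theorem would provide, is therefore insufficient. In Theorem 5, an open set of solutions fails to converge.

For uncertain kinematics or unrelated gains, (9) is unavailable. The motion can still be described under additional nonsingularity conditions. Let $P_i$ be the orthogonal projector onto $\ker D\phi_i$, and let $H_i$ be the Hessian of $\tilde\vartheta_i^T\phi_i$ with respect to $q_i$. Set

$$R_i=D\phi_i^T\Gamma_iD\phi_i+P_iK_i,\qquad F=F_0-\sum_i\gamma_i\hat J_iR_i^{-1}H_iJ_i^{-1}.$$

The matrix $R_i$ is invertible. Indeed, its two summands have orthogonal ranges, so $R_is=0$ gives $P_is=s$ and then $s^TK_is=0$.

***Theorem 2:*** *Consider a regular solution of (1)–(4). Suppose that, along it, each $D\phi_i$ has constant rank with nonzero singular values bounded away from zero, and that $F_0^{-1}$ and $F^{-1}$ are bounded. Then*

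$$x(t)-\int_0^tF^{-1}\sum_i\gamma_i\hat J_iR_i^{-1}P_i\,\tau_{h,i}\,dr\tag{10}$$

*converges. In particular, the unforced solution comes to rest.*

*Proof:* By the hypotheses and Proposition 1, the matrices $P_i$, $R_i^{-1}$, $H_i$ and $F^{-1}$ are slow. Differentiating $e_i\in\mathcal H$ and using (4) gives $D\phi_i^T\Gamma_iD\phi_i\,s_i\simeq H_i\dot q_i$. Since $P_ie_i=0$, equation (8) gives $P_iK_is_i\simeq P_i\tau_{h,i}$. Adding the two relations, we get

$$s_i\simeq R_i^{-1}(H_iJ_i^{-1}\dot x+P_i\tau_{h,i}).$$

Insert this into (7) and multiply by $F^{-1}$. ∎

*Remark 3:* Both $F_0$ and $F$ equal $(1+\bar T)I$ when the parameter errors vanish. For given bounds on $J_i^{-1}$ and $R_i^{-1}$, their inverses are therefore bounded whenever $V_i(0)$, $W_i(0)$ and $\|\tau_{h,i}\|_2$ are small. Under the hypotheses of Theorem 2, only the gravity-free components $P_i\tau_{h,i}$ at the roots can sustain motion. The index $1/\alpha$ does not detect this restriction.

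## IV. Adaptive Kinematic Control

The separation property of [6] allows (2)–(3) to be used with any joint servo that ensures $s_i\in\mathcal L_2\cap\mathcal L_\infty$. For $\alpha>0$, the analysis in [6] asks nothing of $\hat J_i$ beyond nonsingularity. The next theorem identifies what is needed at $\alpha=0$.

***Theorem 3:*** *Let $\lambda>0$, and let $\mathcal B$ be a nonempty compact set of invertible $m\times m$ matrices. The following statements are equivalent, where 2) and 3) range over all robots, graphs with a spanning tree, constant delays and initial states.*

1. *No matrix in the convex hull of $\mathcal B$ has an eigenvalue in $(-\infty,0]$.*
2. *Every regular solution of (2)–(3) with $B_i(t)\in\mathcal B$, $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $s_i\to0$ reaches consensus.*
3. *Every regular solution of (1)–(4) with $B_i(t)\in\mathcal B$, $\phi_i=0$ and $\tau_{h,i}=0$ comes to rest.*

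*If 1) fails, some network has a solution with $B_i\in\mathcal B$ that moves at a constant nonzero velocity.*

*Proof:* Assume 1). Then $F_0$ ranges in a compact set of invertible matrices. Proposition 1 gives $x_i-x_j\to0$ and $\dot q_{r,i}\to0$, which proves 2). When $\phi_i=0$ we have $F=F_0$, so Theorem 2 proves 3).

Suppose that 1) fails. Then there are $B_1,\dots,B_n\in\mathcal B$, positive weights $\gamma_i$ summing to one, a number $T\ge0$ and a real vector $v\ne0$ with

$$\Big(TI+\sum_i\gamma_iB_i\Big)v=0.\tag{11}$$

Repeating a matrix if necessary, we may take $n\ge2$. Choose $w_{ij}=\gamma_j$ for $j\ne i$, so that $L=I-1_n\gamma^T$, and choose a common delay for which $\bar T=T$. Take Cartesian robots with $J_i=I$, all entries of $J_i$ being estimated, and set

$$\hat J_i=B_i,\qquad x_i=x_{o,i}=c_i+vt,\qquad\lambda\eta_i=(B_i-I)v.$$

The requirement $u_i=B_iv$ reads $\sum_jL_{ij}c_j=-B_iv-\sum_jw_{ij}T_{ij}v$. It is solvable by (11). Then $\Delta_i=s_i=0$, the estimates are constant, and (1)–(4) hold with $\phi_i=0$ and zero torque. Thus 2) and 3) both fail. ∎

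*Remark 4:* Condition 1) holds if every matrix in $\mathcal B$ has a positive definite symmetric part. For planar camera misalignments by angles in $[-\delta_0,\delta_0]$, it holds exactly when $\delta_0<90^\circ$. It cannot be checked robot by robot: in the next example, both mismatches have only the eigenvalue $1$.

## V. Examples

Both examples involve two robots, no delay and no operator.

### A. Runaway Under the Kinematic Controller

The solution in the proof of Theorem 3 needed a special initial state. We now show that runaway can be attracting, and that it occurs with the initialization used in [6].

***Theorem 4:*** *Consider two planar Cartesian robots with $J_i=I$, all four entries of each Jacobian estimated, $w_{12}=w_{21}=1$ and ideal servos ($s_i=0$). There is a nonempty open set of positive gains $(\beta,\lambda,\Lambda_1,\Lambda_2)$ and initial states, containing states with $\eta_i(0)=0$, for which the solution is regular and $\dot x_i$ and $x_1-x_2$ tend to nonzero limits.*

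*Proof:* Take $\beta=1$ and $\lambda=2$. At first adapt only the entries $p$ and $r$ of

$$\hat J_1=\begin{pmatrix}1&p\\0&1\end{pmatrix},\qquad\hat J_2=\begin{pmatrix}1&0\\r&1\end{pmatrix},$$

with unit gains. Put $u=u_1=-u_2$ and $\zeta=u-\eta_1+\eta_2$. Then

$$\dot\zeta=-2\zeta,\qquad\ddot\eta_i+\dot\eta_i+2\eta_i=(I-\hat J_i^{-1})u_i.$$

The second component of $\eta_1$ and the first component of $\eta_2$ are unforced. On the invariant set where they and $\zeta$ vanish identically, write $\eta_1=(a,0)$, $\eta_2=(0,-b)$ and $u=(a,b)$. The equations become

$$\ddot a+\dot a+2a=pb,\qquad\ddot b+\dot b+2b=ra,\qquad\dot p=-b\dot a,\qquad\dot r=-a\dot b.\tag{12}$$

Start with $a=b=0$, $p=r=4$ and small $\dot a=\dot b>0$. Then $a=b$ and $p=r=4-a^2/2$ for all time, and

$$\ddot a+\dot a=2a-a^3/2.$$

This is a damped Duffing equation. The initial point is off the local stable manifold of the saddle, which is tangent to $(1,-2)$. The orbit follows the positive unstable branch into the region where the energy $\dot a^2/2-a^2+a^4/8$ is negative. Hence $a\to2$ and $p\to2$. It follows that $x_2-x_1\to(2,2)$ and $\dot x_i\to(-2,2)$, while $\det\hat J_i\equiv1$.

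For robustness, consider the full 18-dimensional state $(u,\eta_i,\Delta_i,\hat J_i)$. Its equilibria are given by

$$\Delta_i=0,\qquad\lambda\eta_i=(I-\hat J_i^{-1})u_i,\qquad(\hat J_1^{-1}+\hat J_2^{-1})u=0.$$

Near the limit just found, they form an 8-dimensional manifold that depends smoothly on the gains. Splitting the linearization of (12) into sums and differences shows that the characteristic polynomial at that limit is

$$\mu^8(\mu+2)^2(\mu^2+\mu+2)^2(\mu^2+\mu+4)(\mu^2+\mu+8).$$

All transverse eigenvalues have negative real parts. Such a point of a manifold of equilibria is stable, and nearby solutions converge to nearby equilibria [16]. Apply this result with the gains treated as constant states, and use continuous dependence on a finite time interval. Runaway then persists for all nearby gains and initial states. These include positive definite $\Lambda_i$. ∎

An ideal servo is realized by (4) when $s_i(0)=0$ and $\tilde\vartheta_i(0)=0$. The example therefore applies to both Theorem 1 and Theorem 2 of [6] at $\alpha=0$.

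### B. Circling Under a Scalar Adaptation Gain

Consider two identical two-link arms with unit links in a vertical plane. Identify the plane with $\mathbb C$, let $\mathrm j^2=-1$, and write

$$q_i=(\psi_i,\sigma_i),\qquad f(q)=e^{\mathrm j\psi}+e^{\mathrm j(\psi+\sigma)},\qquad0<\sigma<\pi.$$

The unbalance of the first link is unknown, so the nonzero entries of $\phi$ are $\cos\psi$ and $\sin\psi$. The rest of gravity is cancelled, and the inertial parameters are estimated as separate entries of $\vartheta_i$. The kinematics is known and $x_{o,i}=x_i$.

***Theorem 5:*** *Let $k,g>0$, $K_i=kI$, $w_{12}=w_{21}=3g/(5k)$ and $\Gamma_1=\Gamma_2=\Gamma$.*

1. *If the $2\times2$ gravity block of $\Gamma$ is not scalar, every regular solution comes to rest.*
2. *If $\Gamma=gI$ and $k^2/g$ is sufficiently large, there is a nonempty open set of initial states whose solutions are regular, keep $\sigma_i$ near $\pi/2$, and satisfy $\frac13\ln t-O(1)\le\psi_i(t)\le\ln t+O(1)$. The end-effectors circle the base infinitely often.*

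*Proof:* 1) The function $\frac12\phi^T\Gamma\phi-c^T\phi$ is a trigonometric polynomial in $\psi$ with a nonzero second harmonic. Hence $\Gamma$ is admissible. Apply Theorem 1 on the annulus $0<|x|<2$ with $h=\sigma$.

2) Measure time in units of $k/g$, so that the edge weight becomes $w=3/5$. Write the error in the two gravity parameters as $g(-\rho_i+\mathrm j\epsilon_i)e^{\mathrm j\psi_i}$. The closed loop is

$$\begin{aligned}
&\dot q_i=s_i+J^{-1}(q_i)u_i,\qquad\dot\rho_i=-\epsilon_i\dot\psi_i,\qquad\dot\epsilon_i=\rho_i\dot\psi_i-s_i^{\psi},\\
&(g/k^2)(M\dot s_i+Cs_i-Y_i^0\tilde\vartheta_i)=-s_i+(\epsilon_i,0)^T,
\end{aligned}\tag{13}$$

together with the adaptation of the inertial parameters. These equations are invariant under a common shift of $\psi_1$ and $\psi_2$. We pass to the quotient, with $\delta=\psi_1-\psi_2$ and

$$z=(\delta,\sigma_1-\sigma_2,s_1,s_2,\epsilon_1,\epsilon_2),\qquad\xi=(\sigma_1+\sigma_2,\rho_1,\rho_2,\text{inertial errors}).$$

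All points with $z=0$ are equilibria. Put $E=\rho_1+\rho_2-2$. At each equilibrium with $E=0$, the linearization has the additional null vector

$$\delta=(\rho_1-1)/w,\qquad\sigma_1-\sigma_2=0,\qquad s_i=(\rho_i,0)^T,\qquad\epsilon_i=\rho_i,\tag{14}$$

which represents rigid rotation at unit speed.

Let $y^*$ be the equilibrium with $\sigma_i=\pi/2$, $(\rho_1,\rho_2)=(2,0)$ and no inertial errors. As $g/k^2\to0$, four eigenvalues of the $z$-block at $y^*$ have real parts tending to $-\infty$. The other four tend to those of the system obtained by setting $s_i=(\epsilon_i,0)^T$:

$$\dot\epsilon_1=\epsilon_1-2w\delta,\quad\dot\epsilon_2=-\epsilon_2,\quad\dot\delta=\epsilon_1-\epsilon_2-2w\delta,\quad\dot\sigma_1-\dot\sigma_2=-2w(\sigma_1-\sigma_2).$$

These are $0,-\frac15,-1,-\frac65$. By (14), the eigenvalue near zero is exactly zero.

For large $k^2/g$ there is therefore a $C^3$ center manifold $\mathcal W$ of dimension $\dim\xi+1$ that contains all nearby equilibria. A neighborhood of $y^*$ projects continuously onto $\mathcal W$ along stable fibers. If the orbit of a projected point stays sufficiently close to $y^*$, the original orbit approaches it exponentially [17].

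Define $U=\epsilon_1+\epsilon_2-(\rho_1-1)\delta$ and $\omega=\dot\psi_2$. On the vector (14) at $y^*$ we have $U=1/3$ and $\delta=5/3$. Thus $(U,\xi)$ are coordinates on $\mathcal W$. With $o(1)$ denoting terms that vanish at $y^*$, we have on $\mathcal W$

$$\dot\psi_i=(3+o(1))U,\quad\delta=(5+o(1))U,\quad\epsilon_1=(6+o(1))U,\quad\epsilon_2=o(1)U,\quad\sigma_1-\sigma_2=o(1)U.$$

Let $\ell(q)$ be the first row of $J^{-1}(q)$. From (13) and $u_2=-u_1$ we obtain the exact identities

$$\dot U=E\omega+[\ell(q_1)-\ell(q_2)]u_1-\dot\rho_1\delta,\qquad\dot E=-\epsilon_1\dot\psi_1-\epsilon_2\dot\psi_2.$$

To leading order, $u_1=-\mathrm jw\delta f$. Also $\ell(\psi+\delta,\sigma)u=\ell(\psi,\sigma)(e^{-\mathrm j\delta}u)$, and $\ell(q)f(q)=1$ at $\sigma=\pi/2$. The middle term of $\dot U$ is therefore $-(1+o(1))w\delta^2=-(15+o(1))U^2$. The last term is $O(U^3)$. For $U>0$ we may use $\psi_2$ as the independent variable, which gives

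$$U'=E-(5+o(1))U,\qquad E'=-(6+o(1))U.\tag{15}$$

We also need a bound on $\xi'$. The vector field on $\mathcal W$ vanishes where $U=0$, so it equals $\omega$ times a $C^1$ field. Where $U=E=0$, (14) shows that the tangent space of $\mathcal W$ is the kernel of the linearization. The $C^1$ field therefore vanishes there, and $\xi'=O(|U|+|E|)$.

By (15), the ratio $\varrho=E/U$ obeys

$$\varrho'=-(\varrho-2)(\varrho-3)+o(1)$$

for bounded $\varrho$. Near $y^*$, orbits cannot leave the wedge $U>0$, $\frac52<\varrho<\frac72$, and in this wedge $-3\le U'/U\le-1$. An orbit starting in the wedge moves a total distance $O(U(0))$. If it starts close enough to $y^*$, it therefore stays close forever. Along it,

$$c_1e^{-3\psi_2}\le\dot\psi_2\le c_2e^{-\psi_2}$$

for positive constants $c_1,c_2$. Integration gives the stated bounds.

These initial points form an open subset of $\mathcal W$, whose preimage under the projection is open. Exponential approach changes $\omega$ by an integrable term, so the bounds hold on the whole preimage. ∎

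## VI. Conclusion

We have analyzed adaptive consensus of robots at the infinitely manipulable tuning, along solutions that avoid Jacobian singularities. For revolute arms in joint space with a suitable shared regressor and diagonal feedback gains, almost every common adaptation gain gives rest from every initial state and leaves the gravity-free joints infinitely manipulable. A scalar gain can instead produce endless, logarithmically slow circling in task space. With uncertain kinematics and an integral observer, a convex-hull condition characterizes the tolerable Jacobian mismatches. Whether generic gains give global convergence for robots with unrelated regressors and gains remains open.
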